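# Debiased Subnetworks Can Be Lost by Weight Reset: An Exponential Separation for Two-Layer Sine Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has learned a shortcut can sometimes be repaired by pruning. Park et al. observed that the repair works better when the surviving weights are kept than when they are reset to their initial values. This leaves a question: *could a better mask, or better oversampling, always make up for the reset?* We show that it cannot.

We construct a task with $d$ invariant bits and one spurious bit, and consider two-layer sine networks of any width, with a fixed output layer and small initial weights. They are trained on the linear loss, which is the error rate of the associated randomized classifier. For a fixed bias level, pretraining by gradient flow for time $O(d\log d)$ and then deleting one weight per neuron gives a subnetwork whose sign is correct on every input. After a reset, **every** mask, under **every** oversampling schedule, stays at chance-level test loss until time $2^{d/2}/(27d)$. A similar exponential bound holds for online SGD with step sizes at most $1/d$. The functional lottery ticket hypothesis therefore fails in this model, although the trained network contains an unbiased subnetwork. For gradient flow we also determine the cost of rewinding to an intermediate checkpoint, up to constants in the exponent.

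## 1. Introduction

Suppose that a classifier recognizes birds by the water or forest behind them. One remedy is to remove the weights that carry the background. Zhang et al. [1] found that biased networks often contain much less biased subnetworks. They proposed the *functional lottery ticket hypothesis*: a randomly initialized network contains a subnetwork which, trained in isolation, generalizes out of distribution better than the full network. Following [2], their method resets the surviving weights before retraining.

Debiased Contrastive Weight Pruning (DCWP), due to Park, Lee, Lee and Ye [3], changes this recipe in two ways that matter here. It oversamples bias-conflicting data, supported by a theorem that a suitable mixture makes their training and test bounds agree. It also omits the reset, supported by an experiment. That experiment compares particular masks, so it does not settle *whether the reset itself is the obstacle*.

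We show that the reset alone can turn a polynomial training time into an exponential one. The table summarizes our results for two-layer sine networks trained by gradient flow on the linear loss. Here $\rho_0$ is the correlation between the spurious bit and the label during pretraining.

| Retraining starts from | Mask | Oversampling | Time to reach test loss $1/5$ |
|---|---|---|---|
| initialization | any | any | at least $2^{d/2}/(27d)$ |
| pretrained weights | none | any | at least $2^{d/2}/(27d)$ |
| checkpoint $\gamma d\log d/\rho_0$, $0<\gamma<1$ | best | best | $\exp(\Theta(d^{1-\gamma}))$ |
| checkpoint $\gamma d\log d/\rho_0$, $1<\gamma\le10$ | best | not needed | $0$ |

The lower bounds put no sparsity constraint on the mask, and the mask may be chosen with full knowledge of the task and the initialization. They also hold with unlimited, perfectly balanced data. Closing the gap between training and test loss, as in Theorem 2 of [3], therefore does not in general guarantee successful retraining.

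The mechanism is as follows. To read the shortcut, a neuron must cancel a contamination coming from the invariant inputs. The weights that cancel it also solve the invariant task. A nearly flat region separates the shortcut from the invariant solution, and gradient steps need exponentially long to get across. Deleting one large trained weight crosses it at once.

## 2. Related works

**Spurious correlations.** LaBonte and Muthukumar [4] prove that SGD prioritizes a shortcut in an XOR model. Chou and Hoang [5] report experiments in which imbalance helps robust generalization. In linear models, removing a feature before fitting is known to differ from suppressing it afterwards, and it can hurt [6, 7]. Those effects concern which predictor minimizes the training objective. In our example the invariant predictor is a global minimizer in every environment, and the difficulty is reaching it.

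**Debiasing frameworks.** Besides [1, 3], the methods of [8, 9] extract debiased subnetworks from trained models without retraining. We give a task on which such extraction succeeds while retraining from initialization fails for all masks.

**Studying impacts of weight reset.** Late rewinding and fine-tuning were compared experimentally in [10, 11]. The closest theorem we know is due to Gadhikar and Burkholz [12]. For one ReLU neuron and the ground-truth mask, they show that omitting the reset lowers the probability of failure from $3/4$ to $1/2$. Kumar, Luo and Sellke [13] prove barriers for sparse masks that carry little information about the data. Our separation is exponential, holds at every width, and allows masks of any density and information content. In the opposite direction, random ReLU networks with extra depth and width contain good subnetworks before any training [14]. Our networks have no extra layer.

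**Learning parities.** We use the known fact that parities and periodic targets produce very small gradients [15, 16]. Learning high-degree parities depends on the initialization [17], and modified input distributions can make parities easy [18, 19]. The new ingredient is a shortcut that brings the weights one pruning step away from the solution while leaving continued training exponentially slow.

## 3. Theoretical insights

### 3.1. Problem setup

Throughout, $d\equiv1\pmod 4$ is sufficiently large, and $c,C>0$ are absolute constants whose values may change.

**Data.** Let $z$ be uniform on $\{-1,1\}^d$ and let $Y=\prod_i z_i$. As in [1, 3], the spurious bit $Z$ equals $Y$ with probability $p$ and $-Y$ otherwise, the flip being independent of $z$. We index environments by $\rho=2p-1$ and write $P_\rho$ and $\mathbb E_\rho$. The test environment is $\rho=0$. The network observes a linear mixture of the features:

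$$X=(z,s)\in\mathbb R^{d+1},\qquad s=\frac{Z-\sum_i z_i}{\sqrt d}.$$

Every coordinate has variance $1+o(1)$. Pretraining uses an environment $\rho_0\in[1/d,1)$.

Mixing in bias-conflicting samples ($Z\ne Y$) with weight $\phi$, as in [3], gives the environment $\rho=2p(1-\phi)-1$. We therefore call any measurable function $\rho(t)\in[-1,1]$ an *oversampling schedule*.

**Network and loss.** For any width $N$, let

$$f(X)=\frac1N\sum_{j=1}^N\sin(\theta_j\cdot X),\qquad \ell_\rho(f)=\frac12\,\mathbb E_\rho[1-Yf(X)].$$

Fixed output signs can be absorbed into the $\theta_j$. The loss is that of [3, Section 3.2] with a soft prediction. It equals the error rate of predicting $+1$ with probability $(1+f)/2$, and it is also half the hinge loss. Hard decisions are treated in Section 5.

The initialization is arbitrary subject to $\|\theta_j(0)\|\le1/10$. For example, the entries may be independent and uniform on $[-a,a]$ with $a=1/(10\sqrt{d+1})$.

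**Training.** A mask $m_j\in\{0,1\}^{d+1}$ sets the removed weights of neuron $j$ to zero and keeps them there. On the usual mean-field time scale, gradient flow and online SGD are

$$\dot\theta_j=m_j\odot\mathbb E_{\rho(t)}[Y\cos(\theta_j\cdot X)X],\qquad \theta_j\leftarrow\theta_j+\eta_k\,m_j\odot Y\cos(\theta_j\cdot X)X .$$

Step $k$ of SGD uses a fresh sample from $P_{\rho_k}$.

### 3.2. A task without functional lottery tickets

Write a neuron as $\theta=(w,b)$, where $b$ is the weight on $s$, and set

$$v=b/\sqrt d,\qquad u=w-v\mathbf 1,\qquad\text{so that}\qquad \theta\cdot X=u\cdot z+vZ .$$

We have $\sin(u\cdot z+vZ)=\cos v\sin(u\cdot z)+Z\sin v\cos(u\cdot z)$. Independence of the $z_i$, together with $\mathrm i^d=\mathrm i$, gives

$$G_\rho(\theta):=\mathbb E_\rho[Y\sin(\theta\cdot X)]=\rho\,h(\theta)+g(\theta),\tag{1}$$

$$h=\sin v\prod_i\cos u_i,\qquad g=\cos v\prod_i\sin u_i .$$

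Each neuron ascends $G_\rho$ in its unmasked coordinates. The test loss is $\ell_0=\frac12-\frac1{2N}\sum_jg(\theta_j)$.

At $(u,v)=(0,\pi/2)$ the neuron outputs the shortcut $Z$. At $(u,v)=(\frac\pi2\mathbf 1,0)$ it outputs the label $Y$. *Both points have $w=\frac\pi2\mathbf 1$*, so deleting $b$ takes the first to the second. We measure progress between them by

$$r(\theta)=\sum_i\sin^2u_i\in[0,d].$$

Call a possibly masked network *low* if every neuron has $r\le d/4$. Every masked initialization is low, because $r\le\|u\|^2\le2\|\theta\|^2\le1/50$. By Proposition 2 in the appendix, so is the dense network after pretraining by gradient flow for any time up to $10d\log d/\rho_0$.

**Theorem 1.** (Lower bound for gradient flow) *Train a low network of any width by gradient flow, with any masks and any oversampling schedule. Then*

$$\Big|\ell_0-\frac12\Big|\le\frac12\,2^{-d/2}\qquad\text{for all }t\le\frac{2^{d/2}}{27d}.$$

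During this time, no ticket improves on the dense network by more than $2^{-d/2}$. This includes the schedule $\rho\equiv0$, under which the training and test losses are identical.

The proof shows that the gradient is exponentially small near $r=d/2$. Sampling noise can move a neuron through a flat region, so SGD needs a different argument. We show that beyond $r=d/2$ the noise pushes the neuron back.

**Theorem 2.** (Lower bound for SGD) *Train a low network of any width by online SGD, with any masks fixed before the retraining samples are drawn. The step sizes $\eta_k\in[0,1/d]$ and environments $\rho_k\in[-1,1]$ may depend on the past. With probability at least $1-e^{-cd}$,*

$$\Big|\ell_0-\frac12\Big|\le\frac1{\sqrt d}\qquad\text{at every step }k\le e^{cd}.$$

All proofs are in the appendix.

## 4. Debiasing by pruning without reset

The same network solves the task in polynomial time if its trained weights are kept. We use a simplified form of the two stages of DCWP, with exact expectations over masks and data in the second stage. It needs neither the alignment loss nor a sparsity penalty.

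**Algorithm 1.**

*Stage 1. Mining bias-conflicting samples.*

1. Pretrain the dense network on $P_{\rho_0}$ for time $\tau=8d\log d/\rho_0$.
2. Oversample the inputs misclassified by $\operatorname{sgn}f$ until they have half of the mass.

*Stage 2. Learning the mask.*

3. Freeze the weights. Keep each independently with probability $1/(1+e^{-\Theta})$, where its logit $\Theta$ starts at $\log d$.
4. Let $\mathcal L$ be the expected oversampled loss. Run $\dot\Theta=-2N\nabla_\Theta\mathcal L$ for time $12d$.
5. Keep the weights with positive logits, at their pretrained values.

Let $m^*$ be the mask that deletes the weight on $s$ in every neuron and nothing else.

**Theorem 3.** (Upper bound) *Pretrain by gradient flow. For every width, the following hold.*

1. *The dense network satisfies $|f-Z|\le Cd^{-3}$ on every input. Its error set is therefore exactly the bias-conflicting set.*
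2. *The mask $m^*$ is the unique minimizer of the oversampled loss over all masks, and Algorithm 1 returns it.*
3. *The pruned network satisfies $|f-Y|\le Cd^{-3}$ on every input. This remains true under fine-tuning by gradient flow with any schedule.*

*If pretraining instead uses $\lceil\tau/\eta\rceil$ steps of online SGD with $\eta=d^{-52}$, the same holds with probability at least $1-Ne^{-d}$.*

We have not optimized the exponent $52$. By Theorem 1, the procedure fails if the pruning is replaced by fine-tuning on balanced data. It also fails if the pruning is followed by a reset.

## 5. Quantitative analyses

**How far can the weights be rewound?** Take the dense gradient-flow checkpoint at time $\gamma d\log d/\rho_0$, apply a mask, and retrain by gradient flow. Let $T(\gamma)$ be the infimum, over all masks and schedules, of the time needed to reach $\ell_0\le1/5$.

**Theorem 4.** (Cost of rewinding) *Fix $\gamma$ and let $d$ be large in terms of $\gamma$. For every width,*

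$$\exp\!\big(d^{1-\gamma}/10\big)\le T(\gamma)\le\exp\!\big(Cd^{1-\gamma}\big)\quad\text{if }0<\gamma<1,$$

*and $T(\gamma)=0$ if $1<\gamma\le10$.*

The learning curves of the dense network give little sign of this transition. For every such $\gamma$, equation (1) and Proposition 2 show that its training loss is within $O(d^{-\gamma})$ of the shortcut's loss $(1-\rho_0)/2$. Its test loss is exponentially close to $1/2$ throughout.

**Do hard decisions help?** A very small output could still have the correct sign. The next result limits this possibility. Call the weights *tied* if, within each neuron, $w_1,\dots,w_d$ start equal and are kept or deleted together. Under gradient flow this is a network with the two inputs $(\sum_iz_i/\sqrt d,\,s)$. Theorem 3 covers tied initializations, and $m^*$ respects the tying.

**Proposition 1.** (Hard decisions) *Let $2\le R\le d/2$. Train any masked initialization by gradient flow, with any schedule, for time at most $e^{R/2}/(12d)$.*

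1. *For every width, $P_0\big(Yf\le\sqrt{R/d}\big)\ge1/2$.*
2. *If the weights are tied, then $P_0(\operatorname{sgn}f\ne Y)\ge1/2-CN\sqrt{R/d}$, with the convention $\operatorname{sgn}0=1$.*

For example, tied networks of width $o(d^{1/3})$ have 0–1 test error at least $1/2-o(1)$ up to time $\exp(d^{1/3}/2)/(12d)$.

## 6. Conclusion

The advantage of keeping trained weights, observed in [3], can be exponential, and no mask or oversampling schedule makes up for it in our example. The functional lottery ticket hypothesis can thus fail even when the trained network contains an unbiased subnetwork that is easy to find.

This is a worst-case construction, with the mixing in $s$ matched to the period of the activation. The proofs use the fixed output layer and the linear loss, which decouple the neurons. The mask may come from any objective, including a contrastive one, but we do not treat *retraining* with cross-entropy or a contrastive loss. For untied networks, the lower bounds concern the randomized error and the margin error, and do not cover the 0–1 error at margin zero.

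# Appendix

Sections 7.1–7.4 prove the four theorems. Section 7.5 proves Proposition 2, which describes pretraining and does not depend on the theorems. Section 8 proves Proposition 1.

## 7. Proofs

For a function $F$ of $(u,v)$, the chain rule gives

$$\nabla_wF=\partial_uF,\qquad \partial_bF=\frac{\partial_vF-\mathbf 1\cdot\partial_uF}{\sqrt d}.\tag{2}$$

The linear map $\theta\mapsto u$ has norm $\sqrt2$. The symbol $\nabla$ without a subscript refers to $\theta$.

### 7.1. Proof of Theorem 1

**Lemma 1.** *Let $2\le R\le d/2$. Suppose a neuron starts with $r\le R-1$ and follows masked gradient flow with any schedule. Then $r\le R$ up to time $e^{R/2}/(12d)$. For $R=d/2$, this holds up to time $2^{d/2}/(27d)$.*

*Proof.* Suppose that on the shell $R-1\le r\le R$, all products $\prod_{k\ne i}|\cos u_k|$ and $\prod_{k\ne i}|\sin u_k|$ are at most $\beta$. By (1), each partial derivative of $G_\rho$ in $(u,v)$ then has modulus at most $(|\sin v|+|\cos v|)\beta\le\sqrt2\beta$. By (2),

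$$\|\nabla G_\rho\|\le(\sqrt{2d}+1)\sqrt2\,\beta .$$

Masking does not increase this norm, and $\|\partial_ur\|\le\sqrt d$. On the shell, therefore,

$$|\dot r|\le\sqrt{2d}\,\|\dot\theta\|\le3\sqrt2\,d\beta,$$

so crossing it takes time at least $1/(3\sqrt2d\beta)$.

For $r\le d/2$, the AM–GM inequality gives

$$\prod_{k\ne i}\sin^2u_k\le\Big(\frac{d/2}{d-1}\Big)^{d-1}\le2e\,2^{-d}.\tag{3}$$

For $r\ge R-1$ we have $\prod_{k\ne i}\cos^2u_k\le e^{-(R-2)}$. Since $2^{-d}\le e^{-R}$, we may take $\beta=e^{1-R/2}$. The first claim follows from $3\sqrt2e<12$.

For $R=d/2$, AM–GM gives the better bound

$$\prod_{k\ne i}\cos^2u_k\le\Big(\frac{d/2+1}{d-1}\Big)^{d-1}\le2e^3\,2^{-d}.$$

So we may take $\beta=\sqrt{2e^3}\,2^{-d/2}$, and the second claim follows from $6e^{3/2}<27$. ∎

Apply the lemma to each neuron with $R=d/2$. While $r\le d/2$, AM–GM gives $|g|\le(r/d)^{d/2}\le2^{-d/2}$. Averaging over the neurons proves Theorem 1. ∎

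### 7.2. Proof of Theorem 2

We use an exponential drift argument in the style of Hajek [20]. Fix a neuron. Let $U\subseteq\{1,\dots,d\}$ index its kept invariant weights, let $n=|U|$, and let $\mu\in\{0,1\}$ be its mask on $s$.

For $i\notin U$ we have $u_i=-v$. So if $n<d/2$, then at all times

$$|g|\le|\cos v|\,|\sin v|^{d/2}\le\sqrt{2/d}.\tag{4}$$

Assume now that $n\ge d/2$, and put $q=\sum_{i\in U}\sin^2u_i$. With $\xi=Y\cos(\theta\cdot X)$, one step changes $u_i$, for $i\in U$, by

$$\delta_i=\eta\xi\,(z_i-\mu s/\sqrt d).$$

Since $|s|\le2\sqrt d$, we have $|\delta_i|\le3\eta|\xi|$. The increment $D$ of $q$ therefore satisfies $|D|\le3$, and Taylor's theorem gives

$$D=\sum_{i\in U}\sin(2u_i)\,\delta_i+\sum_{i\in U}\cos(2u_i)\,\delta_i^2+O(d\eta^3\xi^2).\tag{5}$$

Expectations in Steps 1 and 2 are conditional on the past.

**Step 1: moments of $\xi$.** Under $P_0$, the vector $\omega=(z,Z)$ is uniform on $\{-1,1\}^{d+1}$. The law $P_\rho$ has density $1+\rho YZ\le2$ with respect to $P_0$. Put $\sigma^2=\mathbb E_0\xi^2$.

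Write $(u,v)=\frac\pi2k+\alpha$ with $k\in\mathbb Z^{d+1}$ and $\|\alpha\|_\infty\le\pi/4$. The parity of $k\cdot\omega$ does not depend on $\omega$, so there are two cases.

- If $\xi^2=\cos^2(\alpha\cdot\omega)$ for all $\omega$, then $\sigma^2=\frac12(1+\prod_i\cos2\alpha_i)\ge\frac12$.
- If $\xi^2=\sin^2(\alpha\cdot\omega)$ for all $\omega$, then $\sigma^2=\frac12(1-\prod_i\cos2\alpha_i)\ge\frac12(1-e^{-2\|\alpha\|^2})$, while $\mathbb E_0\xi^4\le\min(1,3\|\alpha\|^4)$.

In both cases $\mathbb E_0\xi^4\le C\sigma^4$. By Cauchy–Schwarz, every vector $a$ satisfies

$$\mathbb E_\rho[\xi^2(a\cdot\omega)^2]\le C\sigma^2\|a\|^2.\tag{6}$$

Since $s$ is such a linear form with $\|a\|^2\le2$, we also get $\mathbb E_\rho[\xi^2|s|]\le\mathbb E_\rho[\xi^2(1+s^2)]\le C\sigma^2$.

**Step 2: drift on the band $0.6n\le q\le0.8n$.** By AM–GM, the products of $|\sin u_i|$ and of $|\cos u_i|$ over $U$ are at most $e^{-cd}$ on this band, even with one factor omitted. Hence $\|\nabla G_\rho\|\le e^{-cd}$, and the first sum in (5) has exponentially small expectation.

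Next, $\xi^2=\frac12+\frac12\cos(2\theta\cdot X)$ gives

$$|\mathbb E_\rho\xi^2-\sigma^2|\le\prod_{i\in U}|\sin2u_i|\le\Big(4\,\frac qn\Big(1-\frac qn\Big)\Big)^{n/2}\le0.96^{\,n/2}.$$

Moreover $\delta_i^2=\eta^2\xi^2(1+O(|s|/\sqrt d))$ and $\sum_{i\in U}\cos2u_i=n-2q\le-d/10$. Substituting into (5) and using $\eta\le1/d$, we obtain an absolute $c_1>0$ with

$$\mathbb ED\le-\frac{\eta^2d\sigma^2}{10}+C\eta^2\sqrt d\,\sigma^2+e^{-c_1d}\le-\frac{\eta^2d\sigma^2}{20}+e^{-c_1d}.$$

The first sum in (5) equals $\eta\xi\,(a\cdot\omega)$ for a vector with $\|a\|\le3\sqrt d$. The remaining terms are $O(d\eta^2\xi^2)$. So (6) gives $\mathbb ED^2\le C\eta^2d\sigma^2$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, a sufficiently small absolute constant $\lambda\in(0,1/3]$ satisfies

$$\mathbb Ee^{\lambda D}\le1+e^{-c_1d}\quad\text{on the band.}$$

**Step 3: hitting time.** Let $\Psi_k=\exp(\lambda(q_k-0.6n))$, stopped when $q$ first exceeds $0.8n$. Since $q_0\le d/4\le0.6n$, we have $\Psi_0\le1$. If $q_k<0.6n$, then $\Psi_{k+1}\le e$. Hence

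$$\mathbb E\Psi_{k+1}\le(1+e^{-c_1d})\,\mathbb E\Psi_k+e,$$

and $\mathbb E\Psi_k\le e(1+ek)$ for $k\le e^{c_1d}$. The probability of stopping by step $k$ is thus at most $e(1+ek)e^{-\lambda d/10}$. For small enough $c$ and $k=\lfloor e^{cd}\rfloor$, this is at most $e^{-2cd}$.

By Markov's inequality, with probability at least $1-e^{-cd}$, at most a fraction $e^{-cd}$ of the neurons stop by then. Every other neuron satisfies (4) or $|g|\le0.8^{n/2}\le0.8^{d/4}$ throughout. So $|\frac1N\sum_jg(\theta_j)|\le\sqrt{2/d}+e^{-cd}\le2/\sqrt d$. ∎

### 7.3. Proof of Theorem 3

Let $\theta^*$ be the neuron with $w=\frac\pi2\mathbf 1$ and $v=\frac\pi2$. By Proposition 2 below, every pretrained neuron has $\|u\|+|v-\frac\pi2|\le Cd^{-4}$. For every mask $m$ and every input, therefore,

$$\big|(m\odot(\theta-\theta^*))\cdot X\big|\le\|w-\tfrac\pi2\mathbf 1\|_1+(d+1)\,|v-\tfrac\pi2|\le Cd^{-3}.\tag{7}$$

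**Part 1.** We have $\sin(\theta^*\cdot X)=\sin(\frac\pi2Z)=Z$, so the claim follows from (7). In particular, the oversampled distribution in Algorithm 1 is exactly $P_0$.

**Part 2.** Write $m_s$ for the mask on $s$. By (1), $g(m\odot\theta^*)=(1-m_s)\prod_{i\le d}m_i$. By (7), $g(m\odot\theta)$ differs from this by at most $Cd^{-3}$. So $m^*$ is the unique best mask for each neuron.

Let $p_1,\dots,p_d,p_s$ be a neuron's keep probabilities, and put $J=\mathbb E_m\,g(m\odot\theta)$. Each logit satisfies $\dot\Theta_i=p_i(1-p_i)\,\partial J/\partial p_i$. The function $J$ is multilinear, so each partial derivative is a difference of two conditional expectations. Thus

$$\frac{\partial J}{\partial p_i}\ge(1-p_s)\prod_{k\le d,\,k\ne i}p_k-Cd^{-3},\qquad \frac{\partial J}{\partial p_s}\le-\prod_{k\le d}p_k+Cd^{-3}.$$

Consider the region where $p_1,\dots,p_d\ge\frac d{d+1}\ge p_s$, which contains the starting point. There the first derivative is positive and the second is at most $-1/3$. Hence the flow stays in this region, and $\Theta_1,\dots,\Theta_d$ remain positive.

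While $\Theta_s\ge0$, we have $\frac{\mathrm d}{\mathrm dt}e^{\Theta_s}=p_s^2\,\partial J/\partial p_s\le-1/12$. Since $e^{\Theta_s}$ starts at $d$ and always decreases, $\Theta_s<0$ at time $12d$.

**Part 3.** Since $d\equiv1\pmod4$, we have $\sin(\frac\pi2\sum_iz_i)=Y$. A pruned neuron therefore differs from $Y$ by at most $\|w-\frac\pi2\mathbf 1\|_1\le Cd^{-3}$.

Under $m^*$ we have $v=0$ and $h=0$, so for every schedule the flow is

$$\dot w_i=g\cot w_i,\qquad g=\prod_k\sin w_k .\tag{8}$$

When all $w_i\in(0,\pi)$, each moves monotonically towards $\pi/2$. The bound is therefore preserved.

**Pretraining by SGD.** Fix a neuron, with iterates $\theta_k$, and let

$$M_k=\theta_k-\theta_0-\eta\sum_{l<k}\nabla G_{\rho_0}(\theta_l).$$

Since $\|X\|\le2\sqrt d$, this is a martingale with increments of norm at most $4\eta\sqrt d$. There are at most $d^3/\eta$ steps. By the maximal Azuma inequality, a given coordinate ever exceeds $d^{-23}$ in modulus with probability at most

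$$2\exp\!\Big(-\frac{d^{-46}}{32\eta d^4}\Big)=2e^{-d^2/32}.$$

So $\max_k\|M_k\|\le d^{-22}$ except with probability $e^{-d}$.

On this event, interpolate the points $\theta_k-M_k$ linearly at the times $k\eta$. On its $k$-th segment, this path has velocity $\nabla G_{\rho_0}(\theta_k)$ and lies within $2d^{-22}$ of $\theta_k$. The map $\nabla G_{\rho_0}$ is $4d$-Lipschitz, so the path satisfies the hypothesis of Proposition 2. Hence (7) holds for the last iterate. A union bound over the neurons finishes the proof. ∎

### 7.4. Proof of Theorem 4

By Proposition 2, every neuron at the checkpoint satisfies $|w_i-\frac\pi2|\le Cd^{-\gamma/2}\le\frac\pi4$ for all $i$, and

$$\tfrac14d^{1-\gamma}\le\|w-\tfrac\pi2\mathbf 1\|^2\le Cd^{1-\gamma}.$$

Put $g_0=\prod_i\sin w_i$. Since $x^2/2\le-\log\cos x\le x^2$ for $|x|\le\pi/4$,

$$\exp(d^{1-\gamma}/8)\le1/g_0\le\exp(Cd^{1-\gamma}).\tag{9}$$

Along the flow (8), we have $\frac{\mathrm d}{\mathrm dt}(1/g)=-\sum_i\cot^2w_i$. The weights stay in $[\frac\pi4,\frac{3\pi}4]$, where $-2\log\sin w_i\le\cot^2w_i\le1$. Therefore

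$$-d\le\frac{\mathrm d}{\mathrm dt}\,\frac1g\le-2\log\frac1g .\tag{10}$$

**Upper bound.** Use $m^*$. If $\gamma>1$, then (9) gives $g_0\ge3/5$ for every neuron, so $T(\gamma)=0$.

If $\gamma<1$, then by (10) the quantity $1/g$ never increases. While $g<3/5$, it decreases at rate at least $2\log(5/3)>1$. So every neuron has $g\ge3/5$ by time $\exp(Cd^{1-\gamma})$, and then $\ell_0\le1/5$.

**Lower bound.** Let $\gamma<1$. If $\ell_0\le1/5$, some neuron has $g\ge3/5$. There are three possibilities for its mask.

- *Some $w_i$ is deleted.* Then $u_i=-v$, so $|g|\le|\cos v\sin v|\le1/2$ at all times. This case cannot occur.
- *Nothing is deleted.* The neuron starts with $r\le C\log d$, so by Theorem 1 the time exceeds $2^{d/2}/(27d)$.
- *Only $b$ is deleted.* By (9) and (10), the time is at least $(\exp(d^{1-\gamma}/8)-5/3)/d$.

Both bounds exceed $\exp(d^{1-\gamma}/10)$ for large $d$. ∎

### 7.5. Dynamics of pretraining

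In this section we write $\rho=\rho_0$, $\Delta=\frac\pi2-v$, and $t_{\max}=10d\log d/\rho\le d^3$.

**Proposition 2.** *Let $\theta(t)$ be absolutely continuous, with $\|\theta(0)\|\le1/10$ and $\|\dot\theta-\nabla G_\rho(\theta)\|\le d^{-20}$ almost everywhere. Then $\|u\|^2\le C\log d$ for all $t\le t_{\max}$. For $Cd/\rho\le t\le t_{\max}$,*

$$\|u\|^2+\Delta^2\le Ce^{-\rho t/d},\qquad \frac d4\,e^{-\rho t/d}\le\|w-\tfrac\pi2\mathbf 1\|^2\le Cd\,e^{-\rho t/d}.$$

*Proof.* By (3), $\nabla g$ is exponentially small whenever $r\le d/2$. In that region, using $\|\nabla h\|\le3\sqrt d$,

$$\|\dot\theta-\rho\nabla h\|\le2d^{-20},\qquad \dot h\ge\rho\|\nabla h\|^2-d^{-19}.\tag{11}$$

The estimates below keep the path in this region.

When all $|u_i|<\pi/2$, put $K=\prod_i\cos u_i$ and $a=(\tan u_i)_i$. By (2),

$$\nabla_wh=-ha,\qquad \sqrt d\,\partial_bh=K\cos v+h\,\mathbf 1\cdot a .$$

Thus $|K\cos v|\le\sqrt d\,(\|\nabla_wh\|+|\partial_bh|)\le\sqrt{2d}\,\|\nabla h\|$, and so

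$$\|\nabla h\|^2\ge h^2\|a\|^2,\qquad \|\nabla h\|^2\ge\frac{h^2\|a\|^2+K^2\cos^2v}{2d+1}.\tag{12}$$

We also use

$$x^2\le-2\log\cos x\le\tan^2x\qquad(|x|<\pi/2).\tag{13}$$

**Step 1: leaving the initial ball.** If $\|\theta\|\le1/2$, then $\|u\|\le1/\sqrt2$. Hence $\|a\|\le\tan(1/\sqrt2)<0.86$ and $K\ge e^{-\|a\|^2/2}>0.69$. Also $\cos v\ge0.99$ and $|\sin v|\,|\mathbf 1\cdot a|\le|b|\,\|a\|\le0.43$. It follows that

$$\sqrt d\,\partial_bh\ge0.69\cdot0.56>0.38 .$$

By (11), $b$ increases at rate at least $0.37\rho/\sqrt d$. So the path first reaches $\|\theta\|=1/2$ at a time $t_0\le2\sqrt d/\rho$.

Until then, (11) also gives $\dot h\ge(1-o(1))\|\nabla h\|\|\dot\theta\|\ge\frac3{8\sqrt d}\|\dot\theta\|$. The path has length at least $0.4$, and $|h(0)|\le|v(0)|\le0.1/\sqrt d$. Therefore

$$h(t_0)\ge\frac{0.15-0.1}{\sqrt d}=\frac1{20\sqrt d}.$$

**Step 2: reaching $h=1/2$.** At time $t_0$ the path lies in the cell $\{|\Delta|<\pi/2,\ \|u\|_\infty<\pi/2\}$. It cannot leave this cell while $h=K\cos\Delta$ is positive. In the cell, (13) gives

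$$r\le\|u\|^2+\Delta^2\le2\log(1/h).\tag{14}$$

Suppose that $\frac1{40\sqrt d}\le h\le\frac12$.

- If $K\le1/\sqrt2$, then $\|a\|^2\ge\log2$, and the first bound in (12) gives $\|\nabla h\|^2\ge c/d$.
- If $K>1/\sqrt2$, then $0<\sin v\le1/\sqrt2$. So $K^2\cos^2v\ge1/4$, and the second bound in (12) gives the same conclusion.

By (11), $\dot h\ge c\rho/d$ throughout this range. Hence $h$ increases until it reaches $1/2$ at a time $t_1\le Cd/\rho$, and it never falls below $1/2$ afterwards. With (14), this proves $\|u\|^2\le C\log d$.

**Step 3: the rate of convergence.** In the cell, $K^2\cos^2v=h^2\tan^2\Delta$. So (12) and (13) give

$$\|\nabla h\|^2\ge\frac{2h^2\log(1/h)}{2d+1}.$$

Put $x=1-h$ and $\kappa=2\rho/(2d+1)$. For $t\ge t_1$ we have $0\le x\le1/2$ and

$$\dot x\le-\kappa(1-x)^2x+d^{-19}.$$

Using $(1-x)^2\ge1/4$ gives $x(t)\le e^{-\kappa(t-t_1)/4}+d^{-16}$, and hence $\int_{t_1}^{t}\kappa x\le5$. Using $(1-x)^2\ge1-2x$ and Grönwall's inequality then gives

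$$x(t)\le e^{10}\big(e^{-\kappa(t-t_1)}+d^{-16}\big)\le Ce^{-\rho t/d}.$$

The last step uses $\kappa t_1\le C$, $(\rho/d-\kappa)t_{\max}=o(1)$, and $e^{-\rho t/d}\ge d^{-10}$.

Now (14) gives $\|u\|^2+\Delta^2\le4x\le Ce^{-\rho t/d}$. Since $w-\frac\pi2\mathbf 1=u-\Delta\mathbf 1$, the upper bound on $\|w-\frac\pi2\mathbf 1\|^2$ follows. Combining this with Step 2,

$$\|u(t)\|\le C\sqrt{\log d}\;e^{-\rho t/(2d)}\qquad(0\le t\le t_{\max}).\tag{15}$$

**Step 4: convergence is no faster.** Define

$$Q=\pi d-\sqrt d\,b-\mathbf 1\cdot w=2d\Delta-\mathbf 1\cdot u .$$

Then $Q(0)\ge3d$. By (2), $\sqrt d\,\partial_bh+\mathbf 1\cdot\nabla_wh=\partial_vh=K\sin\Delta$. So (11) gives

$$\dot Q\ge-\rho|\Delta|-d^{-19}\ge-\frac\rho{2d}\big(|Q|+\sqrt d\,\|u\|\big)-d^{-19}.$$

While $Q>0$, inequality (15) yields

$$\frac{\mathrm d}{\mathrm dt}\big(e^{\rho t/(2d)}Q\big)\ge-C\rho\sqrt{\frac{\log d}d}-d^{-14}.$$

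The integral of the right side over $[0,t_{\max}]$ is $o(d)$ in modulus. Hence $Q\ge2d\,e^{-\rho t/(2d)}$ throughout. By (15) again,

$$\sum_i\Big(\frac\pi2-w_i\Big)=\frac{Q-\mathbf 1\cdot u}2\ge\frac d2\,e^{-\rho t/(2d)}.$$

Cauchy–Schwarz gives the remaining lower bound. ∎

## 8. Hard decisions

*Proof of Proposition 1.* By Lemma 1, every neuron has $r\le R$. Under $P_0$ the bit $Z$ is independent of $z$, so we may condition on it.

**Part 1.** Some coordinate $i$ satisfies $\frac1N\sum_j\sin^2u_{ji}\le R/d$. Flipping $z_i$ changes the sign of $Y$, and changes $f$ by at most

$$\frac2N\sum_j|\sin u_{ji}|\le2\sqrt{R/d}.$$

The two margins $Yf$ in each such pair therefore sum to at most $2\sqrt{R/d}$. At least one of them is at most $\sqrt{R/d}$.

**Part 2.** Put $L=\sqrt{d/R}$. We may assume $L\ge4$, since the claim is otherwise trivial for a suitable $C$.

By symmetry, the flow keeps the weights tied. Since $r\le R$, we can write $u_j=(\pi k_j+\alpha_j)\mathbf 1$ with $k_j\in\mathbb Z$ and $|\alpha_j|\le\pi/(2L)$. The sum $S=\sum_iz_i$ is odd, so $f=F(S)$ and $Y=\sin(\pi S/2)$, where

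$$F(x)=\frac1N\sum_j(-1)^{k_j}\sin(\alpha_jx+v_jZ).$$

The operator $\prod_j(\partial_x^2+\alpha_j^2)$ annihilates $F$. We claim that a solution of this equation with $2N$ distinct zeros in an interval of length $L$ vanishes identically. This is Pólya's classical factorization argument.

Let $x_0$ be the midpoint of the interval. Then $\varphi(x)=\cos(\alpha_N(x-x_0))$ is positive on it, and

$$(\partial_x^2+\alpha_N^2)F=\varphi^{-1}\big(\varphi^2(F/\varphi)'\big)'.$$

By Rolle's theorem, this function has at least $2N-2$ distinct zeros. It therefore vanishes by induction on $N$; for $N=1$ it vanishes by the equation. So $\varphi^2(F/\varphi)'$ is constant, and the constant is zero by Rolle's theorem. Thus $F/\varphi$ is constant, and $F\equiv0$. This proves the claim.

Let $\mathcal A$ be the set of odd integers $n$ with $\operatorname{sgn}F(n)=\sin(\pi n/2)$. If both $n$ and $n+2$ lie in $\mathcal A$, then $F\not\equiv0$ and $F$ has a zero in $[n,n+2]$. Each interval of length $L$ therefore contains $O(N)$ such integers $n$.

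The law of $S$ is unimodal on the odd integers, with largest mass at most $1/\sqrt d$. Partition the line into intervals of length $L$. By unimodality, the largest masses in these intervals sum to $O(1/L+1/\sqrt d)=O(1/L)$. Hence

$$P_0(S\in\mathcal A,\ S+2\in\mathcal A)\le CN/L .$$

Unimodality also shows that the laws of $S$ and $S+2$ are within $1/\sqrt d$ in total variation. Therefore

$$2P_0(S\in\mathcal A)\le P_0(S\in\mathcal A)+P_0(S+2\in\mathcal A)+\frac1{\sqrt d}\le1+\frac{CN}L ,$$

which is the claim. ∎
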